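# Certifying Generalization from Shared Dimension and Cross-Layer Collisions

Claude

*Autonomous unpublished manuscript*

## Abstract

Embedding-based generalization bounds examine one layer at a time. Yu et al. (2026) multiply the Wasserstein error of each layer by a Lipschitz constant and keep the best layer, which gives order $n^{-1/d}$ when the layers have dimension $d$. We determine how far this minimum over layers can be improved without labels. The uniform gap that it controls is bounded in terms of the dimension $s$ that two layers *share*, which can be far below the dimension of either. Counting input pairs that are close in both layers gives a bound of order $n^{-1/s}+n^{-3/(2d)}$ for $s>2$, computed from the $n$ inputs with no knowledge of $s$. We prove a matching lower bound for every valid label-free procedure, even one that knows the weights. Thus the dimension in the exponent can be lowered to $2d/3$ and, in the minimax sense, no further. We obtain the sharp rate for unequal layer dimensions and for any amount of unlabeled data.

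## 1 Introduction

Generalization bounds stated in terms of embeddings do not count parameters, and their geometric ingredients can be measured without labels. This makes them attractive for pretrained encoders, where the downstream task may not yet be known.

Yu et al. (2026, Theorem 4.1) give such a bound. If the loss is $\bar L_k$-Lipschitz in the layer-$k$ embedding, its empirical and population averages differ by at most $\bar L_k$ times the Wasserstein error of that embedding. Every layer gives a bound, so the statistical term is

$$
\min_k\ \bar L_k\,\mathcal W_1(P_k,\hat P_{k,n})\ \approx\ \min_k\ \bar L_k\,n^{-1/d_k}.
\tag{1}
$$

For one fixed loss on held-out data, Hoeffding's inequality already gives $n^{-1/2}$. The strength of (1) is that it holds simultaneously for all losses with the stated sensitivities, including those of predictors fitted to the sample. We ask how far this simultaneous guarantee can be improved.

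The minimum discards information. A function that varies slowly in two embeddings can depend strongly only on features they have in common. Using this observation requires evidence that the common part is small, and a finite sample can miss common structure. We identify exactly how much can be established. If layers $j$ and $k$ share $s>2$ dimensions, then $N$ unlabeled inputs certify a bound of order

$$
n^{-1/s}+(N^2n)^{-1/(d_j+d_k)}.
$$

With a fixed number of $d$-dimensional layers and $N\asymp n$, the worst-case rates are as follows.

| Quantity | Order |
|---|---|
| Best single layer, as in (1) | $n^{-1/d}$ |
| Best bound from Lipschitz constraints between sampled points, using all layers | $n^{-1/d}$ |
| Best valid label-free certificate | $n^{-1/s}+n^{-3/(2d)}$ |
| Uniform gap itself | $n^{-1/s}$ |

We make three contributions:

1. We prove a cross-layer chaining inequality in which shared dimension replaces embedding dimension.
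2. We turn it into a computable certificate that can be polynomially smaller than (1), and smaller than the typical nearest-neighbor distance in every layer.
3. We construct distributions with hidden common structure, showing that the resulting rate is minimax optimal up to constants.

## 2 Related Works

**Single-Embedding Bounds.** Empirical Wasserstein rates go back to Dudley (1969) and were refined by Weed and Bach (2019), on whom Yu et al. (2026) build. Maurer (2022) bounds the Wasserstein error from the sample. A bound on one layer's Wasserstein error cannot beat $n^{-1/d}$ when that layer is uniform on a $d$-cube. Göring et al. (2026) use labels to certify a nearest-neighbor decoder on one representation. The all-layer margin of Wei and Ma (2020) combines layers, but its bound depends on the complexity of the weights.

**Multi-View Learning.** The idea that agreement between views reduces complexity comes from co-training (Blum and Mitchell, 1998) and was quantified for kernel classes by Rosenberg and Bartlett (2007). Closest to our first theorem is the work of Kakade and Foster (2007), where the sum of squared canonical correlations is the effective dimension of a regression problem. Our overlap $H$ is their quantity for two partitions, and we chain it over scales. Comparing two dimensions with the dimension of the concatenation also appears in mutual dimension (Case and Lutz, 2015) and intrinsic dimension correlation (Basile et al., 2025).

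**Testing and Honest Confidence Bounds.** Requiring validity on a large class and measuring size on a smaller one follows Li (1989) and Robins and van der Vaart (2006). Our statistic is a correlation integral (Grassberger and Procaccia, 1983), analyzed with the collision estimate of Goldreich and Ron (2000). Our lower bound is related to independence testing (Batu et al., 2001), planted partitions (Mossel et al., 2015), and sampling without replacement (Stam, 1978). It needs order $n$ hidden communities with exactly uniform marginals. We are not aware of earlier work that determines the certification rate studied here.

## 3 Preliminaries

This section fixes the setting. The main theorems are proved in Appendix A.

### 3.1 Embeddings and the Uniform Gap

Let $X\sim P$ take values in a Euclidean space. A frozen network has continuous embeddings $Z_k=F_{\le k}(X)$, $0\le k\le L$, in finite-dimensional normed spaces. Given sensitivities $\bar L_k$, put

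$$
\rho_k(x,x')=\bar L_k\,\|F_{\le k}(x)-F_{\le k}(x')\|.
$$

**Definition 3.1 (Admissible losses and uniform gap).** Let $\mathcal G$ consist of the functions $g:\operatorname{supp}P\to[0,1]$ with $|g(x)-g(x')|\le\rho_k(x,x')$ for every $k$. For the empirical measure $P_n$ of $n$ independent inputs, set

$$
\operatorname{gap}_n=\sup_{g\in\mathcal G}|Pg-P_ng|,\qquad \Delta_n=\mathbb E\operatorname{gap}_n .
$$

**Remark.** Let $P_k$ and $\hat P_{k,n}$ be the images of $P$ and $P_n$ in layer $k$. Kantorovich–Rubinstein duality bounds $\operatorname{gap}_n$ by the left side of (1). After normalization, $\mathcal G$ contains the loss at any fixed label. It also contains the oracle loss of Yu et al. whenever the layers preserve the Bayes predictor, as invertible layers do.

### 3.2 Overlap and Shared Dimension

**Definition 3.2 (Overlap).** For finite measurable partitions $\mathcal A,\mathcal B$ of $\operatorname{supp}P$, omitting null cells, let

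$$
H(\mathcal A,\mathcal B)=\sum_{A\in\mathcal A,\,B\in\mathcal B}\frac{P(A\cap B)^2}{P(A)P(B)} .
$$

**Remark.** The overlap equals the number of cells when $\mathcal A=\mathcal B$. It equals $1$ when the partitions are independent.

**Definition 3.3 (Regular layer).** Layer $k$ is $(d_k,K)$-*regular* if

$$
P\{x':\rho_k(x,x')\le r\}\ge (r/K)^{d_k}\qquad\text{for all }x\in\operatorname{supp}P,\ r\in[1/(4n),1].
$$

**Definition 3.4 (Shared dimension).** For independent $X,X'\sim P$, the *double-collision probability* is

$$
p_{jk}(r)=\Pr\{\rho_j(X,X')\le r,\ \rho_k(X,X')\le r\}.
$$

Two regular layers have *shared dimension at most $s$*, with constant $K'$, if

$$
p_{jk}(r)\le K'r^{d_j+d_k-s}\qquad\text{for all }r\in[1/n,1].
$$

**Remark.** Thus $s$ is $d_j+d_k$ minus the correlation dimension of the concatenated embedding. The finite range of scales matters. If one layer is a Lipschitz function of the other, it is entirely shared at sufficiently fine scales.

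### 3.3 Certificates

**Definition 3.5 (Certificate).** A *certificate* is a nonnegative, possibly randomized statistic $B$ of $N$ independent unlabeled inputs. It may use $n$, the weights, the sensitivities and the regularity parameters. It is *$\delta$-valid* on a class of networks and input distributions if $\Pr\{B\ge\Delta_n\}\ge1-\delta$ throughout that class.

**Remark.** By McDiarmid's inequality and a union bound, a valid certificate satisfies

$$
\operatorname{gap}_n\le B+\sqrt{\log(1/\delta)/(2n)}
$$

with probability at least $1-2\delta$. The $N$ inputs may include the $n$ training inputs, so $N=n$ requires no additional data.

### 3.4 Standing Assumptions

**Assumption 3.6 (Normalization).** We have $\rho_k\le1$ on the support for every $k$. For bounded embeddings, this is a rescaling of the loss.

**Assumption 3.7 (Parameter range).** We have $n,N\ge2$, $L\ge1$ and $d_k\ge3$. We write $d_{(1)}\le d_{(2)}$ for the two smallest layer dimensions, counted with multiplicity, and $\bar d$ for the largest. We put $r_i=2^{-i}$.

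## 4 Main Theoretical Results

### 4.1 Cross-layer generalization bound

**Theorem 4.1 (Cross-layer chaining).** Fix layers $j,k$ and an integer $J\ge0$. For $1\le i\le J$, let $\mathcal A_i$ and $\mathcal B_i$ be finite partitions with cells of diameter at most $r_i$ in $\rho_j$ and $\rho_k$, respectively. Then

$$
\Delta_n\le 4r_J+\frac4{\sqrt n}\sum_{i=1}^J r_i\sqrt{H(\mathcal A_i,\mathcal B_i)}.
\tag{2}
$$

Let $\beta$ denote the right side. For labels in a finite set $\mathcal Y$, with any conditional distribution,

$$
\mathbb E\sup_{(g_y)\in\mathcal G^{\mathcal Y}}
\Big|\mathbb E g_Y(X)-\frac1n\sum_{t=1}^n g_{Y_t}(X_t)\Big|
\le\sqrt{|\mathcal Y|}\,\big(\beta+n^{-1/2}\big).
\tag{3}
$$

If the two layers are regular with shared dimension at most $s$, then $\Delta_n\le Cn^{-1/s}$ for $s>2$, and $\Delta_n\le Cn^{-1/2}$ for $s<2$. Here $C$ depends only on $d_j,d_k,s,K,K'$. A single regular layer gives $\Delta_n\le C(d_k,K)\,n^{-1/d_k}$.

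**Remarks.**

- **Single layers as a special case.** Taking $j=k$ and $\mathcal A_i=\mathcal B_i$ gives the usual covering-number bound.
- **No Bayes term.** Inequalities (2) and (3) need no regularity assumption, and (3) contains no irreducible label-noise term.

### 4.2 A computable certificate

Let $\hat p_{jk}(r)$ be the fraction of the $\binom N2$ input pairs that lie within distance $r$ in both $\rho_j$ and $\rho_k$. For $\delta\in(0,1)$, put $D=d_j+d_k$ and

$$
J=\max\Big\{0,\ \big\lfloor\log_2\min\{n,(\delta^2N^2n)^{1/D}\}\big\rfloor\Big\}.
$$

Define

$$
B_{jk}=\min_{0\le I\le J}\left\{4r_I+\frac4{\sqrt n}\sum_{i=1}^I r_i\Big(\frac{4K}{r_i}\Big)^{D/2}
\Big(\sqrt{2\hat p_{jk}(r_i)}+\frac{2^{J-i+6}}{\delta N}\Big)\right\}.
\tag{4}
$$

**Theorem 4.2 (Collision certificate).** The statistic $B_{jk}$ is $\delta$-valid whenever layers $j$ and $k$ are $(d_j,K)$- and $(d_k,K)$-regular. If their shared dimension is at most $s$, with $s>2$, then

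$$
\mathbb EB_{jk}\le C\Big(n^{-1/s}+(\delta^2N^2n)^{-1/(d_j+d_k)}\Big),
$$

where $C$ depends only on $d_j,d_k,s,K,K'$.

**Remarks.**

- **Adaptation.** The certificate uses neither $s$ nor $K'$. It can be minimized over all pairs of layers after dividing $\delta$ by the number of pairs.
- **Origin of the exponent.** Seeing no double collisions at scale $r$ certifies an overlap of order at most $r^{-D}/N^2$. Inequality (2) remains useful until the overlap reaches $n$, which happens at $r=(N^2n)^{-1/D}$.

### 4.3 Matching lower bound

The lower bound needs only a linear network. Fix integers $d_0,\dots,d_L$ and any $0<\varepsilon\le1/(4n)$. For blocks $V_k\in[0,1]^{d_k}$, let

$$
Z_k=(\varepsilon V_0,\dots,\varepsilon V_{k-1},\,V_k,\,\varepsilon V_{k+1},\dots,\varepsilon V_L),\qquad X=Z_0.
\tag{5}
$$

Each layer map is an invertible diagonal matrix. Use the $\ell_\infty$ norm and $\bar L_k=1$.

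Let $\mathcal U$ be the class of input distributions under which every $V_k$ is uniform on its cube. For $r\ge\varepsilon$, we have $\rho_k\le r$ exactly when $\|V_k-V_k'\|_\infty\le r$. Hence every layer is $(d_k,1)$-regular throughout $\mathcal U$.

**Theorem 4.3 (Limit of label-free certification).** There is $P_\circ\in\mathcal U$ with the following properties.

1. Every two distinct layers have shared dimension at most $1$, with constant $\bar d\,16^{\bar d}$. In particular, $\Delta_n\le C(\bar d)\,n^{-1/2}$.
2. Every certificate that is $\tfrac14$-valid on $\mathcal U$ satisfies, with probability at least $\tfrac12$ under $P_\circ$,

$$
B\ge\frac1{72\,\bar d}\min\Big\{n^{-1/d_{(1)}},\ (L^2N^2n)^{-1/(d_{(1)}+d_{(2)})}\Big\}.
$$

**Corollary 4.4 (Sharp certification rate).** Fix integer dimensions $d_k$, an integer $3\le s\le d_{(1)}$, and constants $0<\delta\le\frac14$, $K\ge1$, $K'\ge\bar d\,16^{\bar d}$. Let $\mathcal P$ be the class of networks and input distributions with $(d_k,K)$-regular layers. Let $\mathcal P_s$ be the subclass in which every two distinct layers have shared dimension at most $s$, with constant $K'$. Then

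$$
\inf_{B\ \delta\text{-valid on }\mathcal P}\ \sup_{\mathcal P_s}\ \mathbb EB
\ \asymp\
n^{-1/s}+\min\Big\{n^{-1/d_{(1)}},\ (N^2n)^{-1/(d_{(1)}+d_{(2)})}\Big\},
$$

with constants independent of $n$ and $N$.

**Summary.** With $N=n$, the dimension $d_{(1)}$ in the exponent of (1) is replaced by

$$
\max\Big\{s,\ \min\Big(d_{(1)},\ \frac{d_{(1)}+d_{(2)}}3\Big)\Big\}.
$$

For layers of equal dimension $d$, this is $\max\{s,2d/3\}$. In that case, if $s<d$, improvement begins at $N\asymp\sqrt n$. Certifying the rate $n^{-1/s}$ is possible exactly when $N\gtrsim n^{d/s-1/2}$.

## 5 Examples and Results

### 5.1 A Well-Conditioned Network on Which Every Layer Is Loose

Fix integers $3\le s<d$. Let $S,U,U'$ be independent and uniform on cubes of dimensions $s$, $d-s$ and $d-s$. With $l=\lceil\log_2(4n)\rceil$, define

$$
Z_k=\big(S,\ 2^{-(k-l)_+}U,\ 2^{-(l-k)_+}U'\big),\qquad 0\le k\le2l.
$$

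Every layer map is diagonal with entries in $\{\frac12,1,2\}$. Use the $\ell_\infty$ norm and $\bar L_k=1$. These sensitivities have no slack, since each coordinate of $S$ has Lipschitz constant exactly $1$ at every layer.

Each layer contains $d$ independent unscaled uniform coordinates. By Lemma A.1, for every sample,

$$
\min_k\mathcal W_1(P_k,\hat P_{k,n})\ge\tfrac14(2n)^{-1/d}.
$$

The two end layers are $(d,1)$-regular and satisfy $p_{0,2l}(r)\le(2r)^{2d-s}$. Theorem 4.1 and Lemma A.1 therefore give $\Delta_n\asymp n^{-1/s}$. Theorem 4.2 certifies order $n^{-1/s}+n^{-3/(2d)}$ from the training inputs alone.

### 5.2 Transport Between Sampled Points Is Insufficient

One could try to improve (1) by transporting a training sample to a test sample through other observed inputs, switching layers along the way. Such a bound uses only the Lipschitz constraints between sampled points.

**Proposition 5.1.** In network (5), draw $N\ge2n$ inputs from any member of $\mathcal U$. Designate disjoint training and test sets of size $n$. There is a function on the sample satisfying all pairwise constraints in all layers whose test average exceeds its training average, in expectation, by at least

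$$
\tfrac14\big(2(L+1)N\big)^{-1/d_{(1)}}.
$$

*Proof.* Let $\nu_t=\min_{u\ne t}\min_k\rho_k(X_t,X_u)$. Set $g(X_t)=\nu_t$ on test points and $g=0$ elsewhere. For $t\ne u$,

$$
|g(X_t)-g(X_u)|\le\max\{\nu_t,\nu_u\}\le\rho_k(X_t,X_u).
$$

For $r\le\frac12$, a union bound gives $\Pr\{\nu_t\le r\}\le(L+1)N(2r)^{d_{(1)}}$. Choose $r$ to make the right side $\frac12$. Then $\mathbb E\nu_t\ge r/2$. ∎

For equal dimensions and fixed depth, transport is thus limited to $N^{-1/d}$, whereas collisions reach $(N\sqrt n)^{-1/d}$.

## 6 Discussion and Conclusion

The same statistic explains both sides of Corollary 4.4. A large uniform gap requires many features common to both layers, and those features create double collisions. Theorem 4.3 shows that until such collisions appear, the common features can be invisible to every test.

**Limitations.** The encoder is frozen and the sensitivities are given. The certificate needs known lower bounds on ball masses, which is stronger than a bound on Wasserstein dimension. Its constants are not optimized, and we have not measured shared dimension in trained networks. Optimality is in the minimax sense, so particular distributions may admit smaller certificates.

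A large gain also requires substantially different layer geometries. If one layer satisfies $\rho_k\le\Lambda\rho_j$ for all $j$, duality shows that (1) is within a factor $\Lambda$ of $\operatorname{gap}_n$. In particular, the output layer is already optimal if the sensitivities consist only of the tail Lipschitz constants of that output. Our gains concern the sensitivity of the Bayes predictor, and predictors fitted on frozen embeddings.

**Conclusion.** The minimum over layers can be improved polynomially using only distances between embeddings. For equal-dimensional layers and no extra data, the largest reduction that can be guaranteed is one third of the dimension.

## Impact Statement

This work is theoretical. Its certificates should be relied on only where the sensitivity and regularity assumptions have been justified.

## Appendix A: Supplement of Theoretical Results

**Roadmap.** Section A.1 collects elementary tools. Sections A.2 and A.3 prove the upper bounds. Section A.4 proves the indistinguishability lemma behind the lower bound, and Section A.5 realizes it in network (5). Section A.6 combines the results.

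### A.1 Preliminaries: Useful Lemmas

**Lemma A.1 (Distance to a sample).** If $S$ is uniform on $[0,1]^s$, then any points $z_1,\dots,z_n$ satisfy $\mathbb E\min_t\|S-z_t\|_\infty\ge\frac14(2n)^{-1/s}$.

*Proof.* The $n$ balls of radius $\frac12(2n)^{-1/s}$ cover volume at most $\frac12$. ∎

The distance to the sample is $1$-Lipschitz and vanishes on the sample. Lemma A.1 therefore gives lower bounds on Wasserstein errors, and on $\operatorname{gap}_n$ when this distance is admissible.

**Lemma A.2 (Heavy cells).** If layer $k$ is $(d_k,K)$-regular and $r\in[1/n,1]$, there is a finite partition whose cells have $\rho_k$-diameter at most $r$ and mass at least $(r/(4K))^{d_k}$.

*Proof.* Choose a maximal set of support points with pairwise distances greater than $r/2$. Assign each point to its nearest center, breaking ties by index. Each cell lies in the ball of radius $r/2$ about its center and contains the ball of radius $r/4$. ∎

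**Lemma A.3 (Collision estimate).** Let $(w_a)$ be a finite probability distribution and $\kappa=\sum_aw_a^2$. Let $\hat\kappa$ be the fraction of equal pairs among $N\ge2$ independent draws. For $\alpha\in(0,1)$, with probability at least $1-\alpha$,

$$
\sqrt\kappa\le\sqrt{2\hat\kappa}+\frac{32}{\alpha N}.
$$

*Proof.* We have $\mathbb E\hat\kappa=\kappa$. Only identical or overlapping pairs contribute to the variance, so

$$
\operatorname{Var}\hat\kappa\le\frac{4(N-2)}{N(N-1)}\sum_aw_a^3+\frac{2\kappa}{N(N-1)}
\le\frac{4\kappa^{3/2}}N+\frac{4\kappa}{N^2}.
$$

Put $x=N\sqrt\kappa$. If $x\le32/\alpha$, the claim always holds. Otherwise, Chebyshev's inequality gives $\Pr\{\hat\kappa<\kappa/2\}\le16/x+16/x^2\le\alpha$. ∎

### A.2 Proof of Theorem 4.1

**Step 1: Averaging in two layers.** Let $\Pi_{\mathcal A}$ denote conditional expectation given $\mathcal A$. Set $T_i=\Pi_{\mathcal A_i}\Pi_{\mathcal B_i}$ for $i\ge1$, and $T_0g=Pg$. These operators are contractions on $L^2(P)$. For $i\ge1$,

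$$
g-T_ig=(g-\Pi_{\mathcal A_i}g)+\Pi_{\mathcal A_i}(g-\Pi_{\mathcal B_i}g).
$$

Hence $|g-T_ig|\le2r_i$ for all $g\in\mathcal G$, outside one fixed null set. This bound also holds for $i=0$.

The integral kernel of $T_i$ equals $P(A\cap B)/(P(A)P(B))$ on $A\times B$. Its squared Hilbert–Schmidt norm is therefore $H_i:=H(\mathcal A_i,\mathcal B_i)$.

**Step 2: Telescoping.** Put $\Phi_i=T_JT_{J-1}\cdots T_i$. Since $\Phi_iT_{i-1}=\Phi_{i-1}$ and $\Phi_0g=Pg$,

$$
g=Pg+(g-T_Jg)+\sum_{i=1}^J\Phi_i(g-T_{i-1}g).
\tag{6}
$$

Composition with a contraction cannot increase the Hilbert–Schmidt norm, so $\|\Phi_i\|_{\rm HS}^2\le H_i$.

**Step 3: Sampling error.** Let $\phi_i$ be the kernel of $\Phi_i$, and define

$$
\zeta_i=\frac1n\sum_t\phi_i(X_t,\cdot)-\mathbb E\phi_i(X,\cdot)\in L^2(P).
$$

Then $(P_n-P)\Phi_iu=\langle\zeta_i,u\rangle$, and independence gives $\mathbb E\|\zeta_i\|_2^2\le H_i/n$. Since $\|g-T_{i-1}g\|_2\le4r_i$, the $i$th summand of (6) contributes at most $4r_i\sqrt{H_i/n}$ to $\Delta_n$. The residual contributes at most $4r_J$, and the constant contributes nothing. This proves (2).

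**Step 4: Labels.** Apply (6) to each $g_y$. Define $\zeta_{i,y}$ as above, with $\phi_i(X,\cdot)$ multiplied by $\mathbf 1\{Y=y\}$. Then $\sum_y\mathbb E\|\zeta_{i,y}\|_2^2\le H_i/n$, so

$$
\mathbb E\sum_y\|\zeta_{i,y}\|_2\le\sqrt{|\mathcal Y|H_i/n}.
$$

The residual still contributes at most $4r_J$. The constants $Pg_y\in[0,1]$ contribute at most the expected $\ell_1$ error of the label frequencies, which is at most $\sqrt{|\mathcal Y|/n}$. This proves (3).

**Step 5: Rates.** For $r_i\ge1/n$, use the partitions of Lemma A.2 and put $\kappa_i=\sum_{A,B}P(A\cap B)^2$. Two points in the same set $A\cap B$ are within $r_i$ in both layers. Thus, with $D=d_j+d_k$,

$$
H_i\le(4K/r_i)^D\kappa_i\le(4K/r_i)^Dp_{jk}(r_i).
\tag{7}
$$

Shared dimension at most $s$ gives $H_i\le Cr_i^{-s}$. For $s>2$, take $J=\lfloor(\log_2n)/s\rfloor$ in (2) and sum the geometric series. For $s<2$, take $J=\lfloor\log_2n\rfloor$.

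For one layer, take $\mathcal A_i=\mathcal B_i$. Then $H_i\le(4K/r_i)^{d_k}$, and the same calculation applies with $s=d_k$. ∎

### A.3 Proof of Theorem 4.2

**Step 1: Validity.** Fix the partitions used in (7). They depend on $P$, but the certificate does not need to know them. Let $\hat\kappa_i$ be the fraction of sample pairs in a common set $A\cap B$. Then $\hat\kappa_i\le\hat p_{jk}(r_i)$.

Apply Lemma A.3 with $\alpha_i=\delta2^{i-J-1}$. Since $\sum_{i=1}^J\alpha_i\le\delta$, with probability at least $1-\delta$,

$$
\sqrt{\kappa_i}\le\sqrt{2\hat p_{jk}(r_i)}+\frac{2^{J-i+6}}{\delta N}\qquad\text{for all }1\le i\le J.
$$

On this event, (2) and (7) show that every expression minimized in (4) is at least $\Delta_n$.

**Step 2: Size.** Take $I=\min\{J,\lfloor(\log_2n)/s\rfloor\}$. Then

$$
r_J\le r_I\le2n^{-1/s}+2(\delta^2N^2n)^{-1/D}.
$$

By Jensen's inequality, $\mathbb E\sqrt{\hat p_{jk}(r)}\le\sqrt{K'r^{D-s}}$. The terms of (4) containing $\hat p_{jk}$ therefore contribute at most

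$$
Cn^{-1/2}\sum_{i=1}^Ir_i^{1-s/2}\le C'n^{-1/s}.
$$

The remaining sum is empty if $J=0$. Otherwise $r_J^{-D/2}\le\delta N\sqrt n$. Since $D\ge6$, that sum contributes at most

$$
\frac C{\delta N\sqrt n}\sum_{i=1}^Jr_i^{1-D/2}2^{J-i}
\le Cr_J\sum_{t\ge0}2^{t(2-D/2)}\le2Cr_J .
$$

Adding these bounds proves the theorem. ∎

### A.4 Hidden Colors Cannot Be Detected

**Motivation.** We give every cell of every layer one of $M$ hidden colors and force all cells of an input to have the same color. Each layer remains uniform. The next lemma shows that a sample can miss this structure even when it contains many collisions within individual layers.

Let $M\ge2$ divide each of $m_0,\dots,m_L$, and put $q_k=m_k/M$. A coloring $c_k:[m_k]\to[M]$ is *balanced* if it uses every color $q_k$ times. Consider two laws for an array $(a_{k,i})$, with $0\le k\le L$ and $1\le i\le N$.

- Under $\mathsf P_0$, the entries are independent and $a_{k,i}$ is uniform on $[m_k]$.
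- Under $\mathsf P_1$, first draw independent uniform balanced colorings $c_k$ and independent uniform colors $v_i\in[M]$. Then draw each $a_{k,i}$ independently and uniformly from $c_k^{-1}(v_i)$.

**Lemma A.4 (Indistinguishability).** Put $\lambda_0=N/m_0$ and $\lambda=\sum_{k\ge1}N/m_k$. If $\sqrt M\lambda\le\eta$ and $M\lambda_0\lambda\le\eta$, with $\eta\le1/9$, then $\operatorname{TV}(\mathsf P_0,\mathsf P_1)\le10\eta$.

*Proof.* Layer $0$ is treated separately because it may have fewer than $N$ cells.

Let $\Gamma$ be the graph on $[N]$ joining samples that share a cell in some layer $k\ge1$. Let $\omega$ be its number of components. Define an intermediate law $\mathsf Q$ as follows:

1. Draw the entries $a_{\ge1}$ of layers $1,\dots,L$ as under $\mathsf P_0$.
2. Give the components of $\Gamma$ independent uniform colors. This defines $v$.
3. Draw $c_0$ and the entries $a_0$ of layer $0$ given $v$, as under $\mathsf P_1$.

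**Step 1: Likelihood ratio for layers $k\ge1$.** Both $\mathsf P_1$ and $\mathsf Q$ generate $a_0$ from $v$ in the same way. It suffices to compare their laws of $(v,a_{\ge1})$.

Fix an outcome of positive $\mathsf Q$-probability. Each occupied cell inherits a color from $v$. List the $b_k$ occupied cells of layer $k$ in increasing order, and let $f_{k,t}$ count the earlier cells with the same color as the $t$th. A uniform balanced coloring agrees with these colors with probability

$$
\prod_{t=1}^{b_k}\frac{(q_k-f_{k,t})_+}{m_k-t+1}
=M^{-b_k}\prod_{t=1}^{b_k}(1-\xi_{k,t})_+,
\qquad
\xi_{k,t}=\frac{f_{k,t}-(t-1)/M}{q_k-(t-1)/M}.
$$

The $\mathsf P_1$-probability of the outcome is $M^{-N}\prod_{k\ge1}q_k^{-N}$ times the product of these probabilities. Its $\mathsf Q$-probability is $M^{-\omega}\prod_{k\ge1}m_k^{-N}$. The ratio is

$$
M^{\sum_{k\ge1}(N-b_k)-(N-\omega)}\prod_{k,t}(1-\xi_{k,t})_+ .
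$$

The exponent of $M$ is nonnegative. Indeed, $N-b_k$ edges suffice to connect the samples within the cells of layer $k$, and together these edges span every component of $\Gamma$.

For any finite real sequence,

$$
1-\prod(1-\xi)_+\le\Big|\sum\xi\Big|+2\Big(\sum\xi^2\Big)^{1/2}.
$$

This is immediate if $\sum\xi^2\ge\frac14$. Otherwise it follows from $\log(1-\xi)\ge-\xi-\xi^2$ for $|\xi|\le\frac12$, together with $e^{-x}\ge1-x$. Using $\operatorname{TV}(\mu,\nu)=\mathbb E_\nu(1-\mu/\nu)_+$, we obtain

$$
\operatorname{TV}(\mathsf P_1,\mathsf Q)\le\sum_{k\ge1}\mathbb E_{\mathsf Q}
\left[\Big|\sum_t\xi_{k,t}\Big|+2\Big(\sum_t\xi_{k,t}^2\Big)^{1/2}\right].
\tag{8}
$$

**Step 2: Moment bounds.** Condition on $a_{\ge1}$ and fix $k\ge1$. Let $b_\gamma$ be the number of layer-$k$ cells occupied by a component $\gamma$ of $\Gamma$. Put

$$
\sigma_k=\sum_\gamma b_\gamma(b_\gamma-1),\qquad
\Sigma=\sum_\gamma b_\gamma^2=b_k+\sigma_k\le N+\sigma_k .
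$$

Since $N\le m_k/2$, we can write $\xi_{k,t}=w_t\sum_{u<t}e_{ut}$, where $0<w_t\le2/q_k$ and

$$
e_{ut}=\mathbf 1\{\text{cells }u,t\text{ have the same color}\}-1/M .
$$

For the $\sigma_k/2$ pairs within a component, $e_{ut}=1-1/M$. For every other pair, $e_{ut}$ depends only on the colors of its two components, has mean zero, and has variance at most $1/M$. Distinct unordered pairs of components give uncorrelated variables, even if they have one component in common.

Consequently, the conditional means of the $\xi_{k,t}$ are nonnegative and sum to at most $\sigma_k/q_k$. The conditional variances satisfy

$$
\operatorname{Var}\Big(\sum_t\xi_{k,t}\Big)\le\frac4{q_k^2M}\sum_{\{\gamma,\gamma'\}}b_\gamma^2b_{\gamma'}^2\le\frac{4\Sigma^2}{q_k^2M},
\qquad
\sum_t\operatorname{Var}\xi_{k,t}\le\frac{4b_k\Sigma}{q_k^2M}\le\frac{4\Sigma^2}{q_k^2M}.
$$

Thus both $|\sum_t\xi_{k,t}|$ and $(\sum_t\xi_{k,t}^2)^{1/2}$ have conditional expectation at most

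$$
\frac{\sigma_k}{q_k}+\frac{2\Sigma}{q_k\sqrt M}\le\frac{3\sigma_k+2N/\sqrt M}{q_k}.
$$

The number $\sigma_k$ is at most the number of ordered pairs of distinct samples connected in $\Gamma$. A given sequence of $t+1$ distinct samples is a path with probability at most $(\lambda/N)^t$. Hence $\mathbb E\sigma_k\le N\sum_{t\ge1}\lambda^t\le2N\lambda$. Substituting in (8) and using $\sum_{k\ge1}1/q_k=M\lambda/N$ gives

$$
\operatorname{TV}(\mathsf P_1,\mathsf Q)\le18M\lambda^2+6\sqrt M\lambda\le18\eta^2+6\eta .
\tag{9}
$$

**Step 3: Likelihood ratio for layer $0$.** We now compare the laws of the array under $\mathsf Q$ and $\mathsf P_0$. Add to $\Gamma$ all edges between samples sharing a layer-$0$ cell, and call the result $\Gamma^+$. Its components occupy disjoint sets of layer-$0$ cells, of sizes $z_1,z_2,\dots$. Summing over $v$ gives

$$
\frac{\mathsf Q(a)}{\mathsf P_0(a)}=M^{N-\omega}\Pr_{c_0}\{\text{each of these sets is monochromatic}\}.
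$$

The $N-\omega$ edges of a spanning forest of $\Gamma$, mapped to layer-$0$ cells, connect each of these sets. Therefore $\sum_l(z_l-1)\le N-\omega$.

Put $\sigma_0=\sum_lz_l(z_l-1)$, and suppose first that $\sigma_0\le m_0/2$. Reveal $c_0$ successively on the sets of size at least two. These sets contain at most $\sigma_0$ cells in total, so the number $R$ of unrevealed cells is always at least $m_0/2$.

Let $R_y$ count the unrevealed cells of color $y$. The function $\psi_z(x)=\prod_{i=0}^{z-1}(x-i)_+$ is convex, being a product of nonnegative nondecreasing convex functions. By Jensen's inequality, the next set, of size $z$, is monochromatic with conditional probability

$$
\frac{\sum_y\psi_z(R_y)}{\psi_z(R)}
\ge\frac{M\psi_z(R/M)}{R^z}
=M^{1-z}\prod_{i=0}^{z-1}\Big(1-\frac{iM}R\Big)_+
\ge M^{1-z}\Big(1-\frac{Mz(z-1)}{m_0}\Big)_+ .
$$

Multiplying these bounds yields

$$
\mathsf Q(a)/\mathsf P_0(a)\ge1-M\sigma_0/m_0 .
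$$

This also holds if $\sigma_0>m_0/2$, because the right side is then negative. Hence $\operatorname{TV}(\mathsf Q,\mathsf P_0)\le M\,\mathbb E_{\mathsf P_0}\sigma_0/m_0$.

**Step 4: Counting connections.** The number $\sigma_0$ counts ordered pairs of distinct layer-$0$ cells occupied by one component of $\Gamma^+$. For each such pair, choose a shortest path from a sample in the first cell to a sample in the second. The path determines the pair.

Label an edge $0$ if its endpoints share a layer-$0$ cell, and $*$ otherwise. By minimality, the first and last labels are $*$, and no two consecutive labels are $0$. The label sequence is therefore $*$ followed by blocks of the form $*$ or $0*$.

Expose the distinct samples along a candidate path in order. In the expected number of paths, the first sample contributes a factor $N$, each $*$ contributes at most $\lambda$, and each $0$ contributes at most $\lambda_0$. Since $\lambda+\lambda_0\lambda\le2\eta\le\frac12$,

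$$
\mathbb E_{\mathsf P_0}\sigma_0\le N\lambda\sum_{t\ge0}(\lambda+\lambda_0\lambda)^t\le2N\lambda .
$$

Thus $\operatorname{TV}(\mathsf Q,\mathsf P_0)\le2M\lambda_0\lambda\le2\eta$. Adding (9) gives $18\eta^2+8\eta\le10\eta$. ∎

### A.5 Proof of Theorem 4.3

The argument is symmetric in the layers, so relabel them to have $d_0\le d_1\le\dots\le d_L$.

**Step 1: Parameters.** Let $M$ be the power of two in $[2n,4n)$. Let $G$ be the least power of two satisfying

$$
G^{d_0}\ge M,\qquad G^{d_0+d_1}\ge(40LN)^2M .
$$

Put $h=1/G$ and $m_k=G^{d_k}$. Then $M$ divides every $m_k$, and $m_1\ge\sqrt{m_0m_1}\ge40LN\sqrt M$. Since $\lambda\le LN/m_1$, Lemma A.4 applies with $\eta=1/40$.

Minimality of $G$, together with $d_k\ge3$ and $2\cdot6400^{1/6}<9$, gives

$$
h\ge\tfrac19\min\big\{n^{-1/d_0},\ (L^2N^2n)^{-1/(d_0+d_1)}\big\}.
\tag{10}
$$

**Step 2: Distributions.** Divide $[0,1]^{d_k}$ into $m_k$ cubes of side $h$, with centers $o_k(a)$. Given cell indices $a_0,\dots,a_L$, put

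$$
V_k=o_k(a_k)+\tfrac h2\,\tau^{1/d_k}\,\Theta_k .
\tag{11}
$$

Here $\tau$ is uniform on $[0,1]$ and common to all blocks, and $\Theta_k$ is uniform on the boundary of $[-1,1]^{d_k}$. These variables are independent of one another and of the indices. Given its index, $V_k$ is uniform in its cell.

Let $P_\circ$ be the distribution with independent uniform indices. For balanced colorings $c=(c_k)$, define $P_c$ by drawing a uniform color $v$ and then independent uniform indices $a_k\in c_k^{-1}(v)$. All these distributions belong to $\mathcal U$.

The map (11) is the same in both cases. By Lemma A.4 and data processing,

$$
\operatorname{TV}\big(P_\circ^{\otimes N},\ \mathbb E_cP_c^{\otimes N}\big)\le\tfrac14 .
\tag{12}
$$

**Step 3: Shared dimension under $P_\circ$.** Given $\tau$, the blocks are independent. Write $d=d_k$. Then $V_k$ is conditionally uniform on a union of cube boundaries of radius $R=h\tau^{1/d}/2$, one in each cell.

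An $\ell_\infty$ ball of radius $r\in[h,1]$ meets at most $(4r/h)^d$ cells, so its conditional mass is at most $(4r)^d$. A ball of radius $r<h$ meets at most $4^d$ cells and contains at most a fraction $(r/R)^{d-1}$ of each boundary. In both cases, its conditional mass is at most

$$
8^d\,r^{d-1}\,\tau^{-1+1/d}.
$$

Let $V'$ be an independent copy of $V$, and let $j\ne k$. Apply this estimate conditionally on $(V',V_j,\tau)$, and then integrate over the uniform variable $V_j'$. Since $\mathbb E\tau^{-1+1/d_k}=d_k$,

$$
p_{jk}(r)\le(2r)^{d_j}\,8^{d_k}r^{d_k-1}d_k\le\bar d\,16^{\bar d}\,r^{d_j+d_k-1}.
$$

Together with Theorem 4.1, this proves the first assertion.

**Step 4: Large gap under every $P_c$.** For a set of colors $A\subseteq[M]$, define

$$
g_{A,k}(z)=\frac h{2\bar d}\max_{a:\,c_k(a)\in A}
\left(1-\Big(\frac{2\|z-o_k(a)\|_\infty}h\Big)^{d_k}\right)_+ ,
$$

with an empty maximum equal to zero. This is a maximum of $1$-Lipschitz functions, so it is $1$-Lipschitz. Under $P_c$, almost surely,

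$$
g_{A,k}(V_k)=\frac h{2\bar d}\,(1-\tau)\,\mathbf 1\{v\in A\}\qquad\text{for every }k.
$$

By continuity, these functions agree on the entire support of $P_c$. Since $\|V_k-V_k'\|_\infty\le\rho_k$, their common restriction $g_A$ belongs to $\mathcal G$.

Let $A$ be the set of colors absent from the $n$ training inputs. Then $|A|\ge M/2$, so $P_cg_A\ge h/(8\bar d)$, while the training average of $g_A$ is zero. Thus $\operatorname{gap}_n\ge h/(8\bar d)$ almost surely, and $\Delta_n\ge h/(8\bar d)$.

**Step 5: Conclusion.** A $\frac14$-valid certificate is at least $h/(8\bar d)$ with probability at least $\frac34$ under every $P_c$. By (12), the same event has probability at least $\frac12$ under $P_\circ$. Inequality (10) completes the proof. ∎

### A.6 Proof of Corollary 4.4

**Upper bound.** Use the certificate (4) for the two layers of smallest dimension. Take its minimum with the deterministic bound $C(d_{(1)},K)\,n^{-1/d_{(1)}}$ from Theorem 4.1. The result is $\delta$-valid on $\mathcal P$, and Theorem 4.2 gives the stated size on $\mathcal P_s$.

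**Lower bound.** Network (5) belongs to $\mathcal P$ for every input distribution in $\mathcal U$, and it belongs to $\mathcal P_s$ for $P_\circ$. Theorem 4.3 therefore gives the second term of the rate.

For the first term, use network (5) with $V_k=(S,U_k)$. Here $S,U_0,\dots,U_L$ are independent and uniform on cubes of dimensions $s,d_0-s,\dots,d_L-s$. Then $p_{jk}(r)\le(2r)^{d_j+d_k-s}$ for $j\ne k$, so this instance belongs to $\mathcal P_s$.

The distance from $S$ to its training values is admissible. By Lemma A.1, $\Delta_n\ge\frac14(2n)^{-1/s}$, and validity gives $\mathbb EB\ge\frac3{16}(2n)^{-1/s}$. The larger of the two lower bounds is at least half their sum. ∎
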